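# Perfect weight functions for time-consistent matchings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The refuelings of a vehicle along a fixed tour form a matching between periods and stations. The matching is time-consistent if refuelings at stations $j<j'$ are at least $w(j,j')$ periods apart. Bendali, Mole Kamga, Mailfert, Quilliot and Toussaint proved that path inequalities describe the polytope of these matchings when $w$ is superadditive. We determine all the weight functions for which nonnegativity and clique inequalities describe it for every horizon. They are characterized by two explicit conditions, which can be tested in cubic time. Equivalently, every restriction to five stations has the property, and four stations are not enough. The first condition alone yields a polynomial algorithm and a compact linear formulation. If the description must also survive every subdivision of the period, the answer becomes a four-point condition.

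**Keywords:** Synchronization, Time-consistent matching, Perfect graph, Clique inequality, Extended formulation.

## 1 Introduction

In the Synchronous Management of Energy Production and Consumption problem (SMEPC), a vehicle visits stations in a prescribed order and refuels from time to time at a hydrogen micro-plant [3]. The linear formulation of Bendali et al. [4] couples the vehicle and the plant through a *time-consistent matching* between periods and stations, in which a weight function $w$ gives the least delay between two refuelings. They show that finding a large time-consistent matching is NP-complete. They also give a complete description of the polytope by path inequalities when $w$ satisfies

$$w(a,b)+w(b,c)\le w(a,c)\qquad\text{for all } a<b<c. \tag{SA}$$

Path inequalities are clique inequalities of a conflict graph. It is therefore natural to ask what the true hypothesis is: *for which weight functions do clique inequalities describe the polytope, whatever the horizon?*

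The related results that we know give sufficient conditions. When all jobs are mandatory, time lags lead to integral time-indexed formulations [11], and so does the more general staircase compatibility of Bärmann et al. [1]. In [2], a cycle-free dependency graph leads to a perfect graph. Here the stations are optional and any two of them interact. Lukac [9] proves that the conflict graph of train departures on a single unidirectional track is perfect, by excluding holes of length at least five and odd antiholes. Our proofs use vertex orderings. Classes defined by ordered patterns on three vertices, among them comparability and cocomparability graphs, are classified in [8]. The stable set problem in ordered graphs with one forbidden induced subgraph is treated in [5]. We need a class in which the forbidden pattern changes from one vertex to the next.

In this paper, the question is answered completely (Theorem 3.7). First, each station must be subadditive, or superadditive up to one period. Second, a cross difference of the weights must be at most one in absolute value around any two stations of opposite kinds. The resulting conflict graphs need not be comparability or cocomparability graphs. Under the first condition alone, optimization and clique separation are polynomial in the numbers of periods and stations, and the polytope has a compact formulation (Theorem 4.2). In contrast, optimization is NP-hard if one only knows that every four stations behave well (Theorem 5.2). Finally, the actual travel delays of the SMEPC are subadditive. On some instances, all the inequalities obtainable from smaller (SA) weights together miss the matching polytope by a factor linear in the number of stations (Proposition 5.3).

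Section 2 sets the notation, and Section 3 proves the characterization. Section 4 gives the algorithm and the formulation. Section 5 contains the examples, the hardness result and the application to refueling delays. Section 6 concludes.

## 2 Problem description, definitions and notations

### 2.1 The model

Let $I=\{0,\dots,N-1\}$ be the set of periods and $J=\{0,\dots,M\}$, $M\ge1$, the set of stations. A weight function gives a positive integer $w(a,b)$ for all stations $a<b$, and $W$ denotes its maximum. Zero weights are allowed in [4]. Raising them to 1 changes nothing, since a matching uses each period at most once.

A *vertex* is a pair $u=(i(u),j(u))\in\mathbb Z\times J$. When $j(u)<j(v)$, we define the slack

$$s(u,v)=i(v)-i(u)-w(j(u),j(v)).$$

Two distinct vertices are *in conflict* if they have the same station or if their slack is negative. This defines the conflict graph $\Gamma(w)$, which is invariant under translation of the periods. Let $\Gamma_N(w)$ be the subgraph induced by $I\times J$. Its stable sets are the time-consistent matchings.

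Let $P_N(w)$ be the convex hull of their characteristic vectors, and let

$$Q_N(w)=\Big\{U\ge0:\ \sum_{u\in K}U_u\le1\ \text{ for every clique $K$ of }\Gamma_N(w)\Big\}.$$

We call $w$ **perfect** if $P_N(w)=Q_N(w)$ for every $N\ge 1$.

A *hole* is an induced cycle of length at least four, and an *antihole* is the complement of a hole. We use three classical results.

- The stable set polytope of a graph is described by nonnegativity and clique inequalities if and only if the graph is perfect [7].
- A graph is perfect if and only if it has no odd hole and no odd antihole [6].
- The antichain polytope of a finite poset consists of the nonnegative vectors that give weight at most 1 to every chain. A maximum weight antichain can be found in polynomial time by network flows [13, Chap. 14].

### 2.2 The two conditions

For stations $a<b<c<d$, the *defect* and the *cross difference* are

$$\Delta(a,b,c)=w(a,b)+w(b,c)-w(a,c),$$
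$$\kappa(a,b,c,d)=w(a,c)+w(b,d)-w(a,d)-w(b,c).$$

They satisfy

$$\kappa(a,b,c,d)=\Delta(a,b,d)-\Delta(a,b,c)=\Delta(a,c,d)-\Delta(b,c,d). \tag{1}$$

A station $b$ is called

- *subadditive* if $\Delta(a,b,c)\ge0$ for all $a<b<c$;
- *superadditive* if $\Delta(a,b,c)\le1$ for all $a<b<c$.

The threshold is 1 because a conflict means a delay of at most $w-1$. A station may have both properties. Two stations are *opposite* if one of them is not subadditive and the other is not superadditive. Our conditions are the following.

**(A)** Every station is subadditive or superadditive.

**(B)** If $a<b<c<d$ and $b,c$ are opposite, then $|\kappa(a,b,c,d)|\le1$.

Under (SA) every station is superadditive, and this remains true after zero weights are raised to 1. Both conditions then hold.

## 3 Structural study

### 3.1 Ordered graphs

Let $H$ be a graph whose vertices are linearly ordered. A vertex $v$ is *transitive* if, whenever $u<v<z$ and $uv,vz$ are edges, $uz$ is an edge. It is *cotransitive* if it is transitive in the complement of $H$.

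Four vertices $u_1<u_2<u_3<u_4$ form a *twisted* quadruple if there are exactly two edges between $\{u_1,u_2\}$ and $\{u_3,u_4\}$, and these edges are disjoint. A twisted quadruple is *unbalanced* if exactly one of $u_1u_2$ and $u_3u_4$ is an edge. Equivalently, an unbalanced quadruple is an induced path on four vertices whose inner vertices both precede, or both follow, the two ends.

**Lemma 3.1.** *Let $H$ be a finite ordered graph with no unbalanced quadruple, in which every vertex is transitive or cotransitive. Then $H$ is perfect.*

*Proof.* The hypotheses are preserved by complementation and by reversal of the order. By [6], it is enough to exclude an odd hole $Z$.

As $Z$ is odd, local minima and local maxima cannot alternate along it. So some vertex $v$ of $Z$ has neighbors $x<v<y$ in $Z$. Since $xy$ is not an edge, $v$ is not transitive, and hence it is cotransitive.

The path $Z-\{x,v,y\}$ has at least two vertices, and none of them is adjacent to $v$. By cotransitivity, no edge of this path joins a vertex before $v$ to a vertex after $v$. The whole path thus lies on one side of $v$. Reversing the order if necessary, assume that it lies before $v$.

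Let $z$ be the neighbor of $y$ on this path. Then $x,z<v<y$. The pairs $xv$, $vy$, $yz$ are edges, and $xy$, $zv$, $xz$ are not. These four vertices form an unbalanced quadruple, a contradiction. ∎

### 3.2 The conditions are sufficient

We order the vertices of $\Gamma(w)$ by increasing station and, within a station, by decreasing period.

**Lemma 3.2.** *A vertex at a subadditive station is cotransitive. A vertex at a superadditive station is transitive.*

*Proof.* Let $u<v<z$ have stations $a\le b\le c$. If $a<b<c$, then

$$s(u,z)=s(u,v)+s(v,z)+\Delta(a,b,c).$$

Suppose that $b$ is subadditive and that $uv,vz$ are non-edges. Then $a<b<c$ and $s(u,z)\ge0$.

Suppose that $b$ is superadditive and that $uv,vz$ are edges. If $a<b<c$, then $s(u,z)\le-1-1+1<0$. If $a=b<c$, then $i(u)>i(v)$, so $s(u,z)<s(v,z)<0$. If $a<b=c$, then $s(u,z)<s(u,v)<0$. If $a=c$, then $u$ and $z$ share a station. In each case $uz$ is an edge. ∎

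**Lemma 3.3.** *Assume (A). A twisted quadruple $u_1<u_2<u_3<u_4$ of $\Gamma(w)$ is unbalanced if and only if $j(u_2)$ and $j(u_3)$ are opposite.*

*Proof.* If $u_1u_2$ is an edge, the neighbor of $u_2$ in $\{u_3,u_4\}$ shows that $u_2$ is not transitive. So $j(u_2)$ is not superadditive. If $u_1u_2$ is not an edge, the neighbor of $u_1$ in $\{u_3,u_4\}$ shows that $u_2$ is not cotransitive. So $j(u_2)$ is not subadditive.

Symmetrically, $j(u_3)$ is not superadditive if $u_3u_4$ is an edge, and is not subadditive otherwise. By (A), each of the two stations fails exactly one property, and the claim follows. ∎

**Lemma 3.4.** *If (A) and (B) hold, then $w$ is perfect.*

*Proof.* By Lemmas 3.1 and 3.2, it is enough to exclude an unbalanced quadruple $u_1<u_2<u_3<u_4$. Let $a\le b\le c\le d$ be its stations. By Lemma 3.3, $b$ and $c$ are opposite, so $b<c$ by (A).

Two vertices of one station have nested neighborhoods among the vertices of later stations, and also among those of earlier stations. Since the quadruple is twisted, this forces $a<b$ and $c<d$. Now

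$$\kappa(a,b,c,d)=\big[s(u_1,u_4)+s(u_2,u_3)\big]-\big[s(u_1,u_3)+s(u_2,u_4)\big]. \tag{2}$$

One bracket is the sum of two negative integers, and the other is nonnegative. Hence $|\kappa(a,b,c,d)|\ge2$, which contradicts (B). ∎

### 3.3 The obstructions

Let $L$ and $R$ be finite nonempty sets of vertices such that the last station $\ell$ of $L$ precedes the first station $r$ of $R$. We say that $(L,R)$ is *centered* if the periods of $L$ lie in $[-W,0]$ and those of $R$ lie in $[0,W]$.

**Lemma 3.5.** *For all large $h$, the vertex $(-h,\ell)$ is adjacent to all of $L$ and to none of $R$, and the vertex $(h,r)$ is adjacent to all of $R$ and to none of $L$. If $(L,R)$ is centered, one can take $h=W+1$. In particular, an unbalanced quadruple with $j(u_2)<j(u_3)$ extends to a 5-hole by one such vertex.*

*Proof.* Let $h$ exceed every period of $R$, and exceed every period of $L$ by at least $W$. Then $(h,r)$ has nonnegative slack with each vertex of $L$. With each vertex of $R$, it shares a station or has negative slack. The argument for $(-h,\ell)$ is symmetric.

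For the last assertion, take $L=\{u_1,u_2\}$ and $R=\{u_3,u_4\}$. One of these sets consists of the two ends of the induced path, and we add the vertex adjacent to exactly that set. ∎

**Lemma 3.6.** *If (A) or (B) fails, then $\Gamma(w)$ contains a 5-hole, a 7-hole or a 7-antihole that uses at most five stations and only periods in $[-W-1,W+1]$.*

*Proof.* Put $h=W+1$.

*Case 1: (A) holds and (B) fails at $a<b<c<d$.* Write $\{c,d\}=\{c_1,c_2\}$ so that

$$m=w(a,c_1)+w(b,c_2)-w(a,c_2)-w(b,c_1)\ge2.$$

Choose vertices $x_1,x_2,y_1,y_2$ at the stations $a,b,c_1,c_2$, respectively, such that

$$s(x_1,y_1)=-1,\qquad s(x_2,y_1)=0,\qquad s(x_2,y_2)=-1.$$

As in (2), $s(x_1,y_2)=m-2\ge0$. The quadruple is twisted, and it is unbalanced by Lemma 3.3.

Translate the periods so that $\max\{i(x_1),i(x_2)\}=0$. All four slacks are at least $-1$ and $w\ge1$, so $i(y_1),i(y_2)\ge0$. Moreover $i(y_k)-i(x_k)\le W-1$ for $k=1,2$. Thus $(\{x_1,x_2\},\{y_1,y_2\})$ is centered, and Lemma 3.5 gives a 5-hole.

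*Case 2: (A) fails at $b$.* There are $a<b<c$ and $a'<b<c'$ with $\Delta(a,b,c)\le-1$ and $\Delta(a',b,c')\ge2$. Let $v=(0,b)$ and

$$x=(-w(a,b),\,a),\quad y=(w(b,c),\,c),\quad x'=(1-w(a',b),\,a'),\quad y'=(w(b,c')-1,\,c').$$

We have $s(x,y)=\Delta(a,b,c)$ and $s(x',y')=\Delta(a',b,c')-2$. Hence

- $xy$, $x'v$, $vy'$ are edges;
- $x'y'$, $xv$, $vy$ are non-edges.

In particular, the five vertices are distinct. With $L=\{x,x'\}$ and $R=\{y,y'\}$, the pairs $(L,R\cup\{v\})$ and $(L\cup\{v\},R)$ are centered. If one of the four quadruples below is unbalanced, Lemma 3.5 gives the required 5-hole. Otherwise, writing $E$ for the edge set, we obtain four implications.

| If | and | then this quadruple is unbalanced | Consequence |
|---|---|---|---|
| $x'y\notin E$ | $xx'\in E$ | $\{x,x'\},\{v,y\}$ | $x'y\notin E\Rightarrow xx'\notin E$ |
| $xx'\notin E$ | $xy'\in E$ | $\{x,x'\},\{v,y'\}$ | $xx'\notin E\Rightarrow xy'\notin E$ |
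| $xy'\notin E$ | $yy'\in E$ | $\{x,v\},\{y,y'\}$ | $xy'\notin E\Rightarrow yy'\notin E$ |
| $yy'\notin E$ | $x'y\in E$ | $\{x',v\},\{y,y'\}$ | $yy'\notin E\Rightarrow x'y\notin E$ |

So the pairs $x'y$, $xx'$, $xy'$, $yy'$ are all non-edges or all edges.

If they are all non-edges, let $z^-=(-h,\max\{a,a'\})$ and $z^+=(h,\min\{c,c'\})$. By Lemma 3.5, the neighborhoods of $z^-$ and $z^+$ in $L\cup\{v\}\cup R$ are $L$ and $R$, respectively. Also $s(z^-,z^+)\ge0$. Therefore $v,x',z^-,x,y,z^+,y'$ is a 7-hole.

If they are all edges, let $z^-=(-h,b)$ and $z^+=(h,b)$. These two vertices are adjacent. By Lemma 3.5, their non-neighbors in $L\cup\{v\}\cup R$ form $R$ and $L$, respectively. Therefore $v,x,z^+,x',y',z^-,y$ is a 7-hole of the complement. ∎

### 3.4 The perfect weight functions

**Theorem 3.7.** *For a weight function $w$ with maximum $W$, the following are equivalent.*

1. *$w$ is perfect.*
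2. *$P_N(w)=Q_N(w)$ for some $N\ge2W+3$.*
3. *$\Gamma(w)$ has no 5-hole, no 7-hole and no 7-antihole.*
4. *The restriction of $w$ to any set of at most five stations is perfect.*
5. *$w$ satisfies (A) and (B).*

*These properties can be tested with $O(M^3)$ arithmetic operations.*

*Proof.* Statement 1 implies 2, 3 and 4, because induced subgraphs of perfect graphs are perfect. Each of 2, 3 and 4 implies 5, by Lemma 3.6 and a translation of the periods. Statement 5 implies 1 by Lemma 3.4.

Computing all the defects decides (A) and finds the opposite pairs. For (B), fix $a<b$ and put $g(z)=w(a,z)-w(b,z)$ for $z>b$. Then $\kappa(a,b,c,d)=g(c)-g(d)$. A backward scan that maintains the maximum and the minimum of $g$ checks all pairs $c<d$ in $O(M)$ operations. ∎

### 3.5 Subdividing the period

If each period is cut into $k$ equal parts, the same delays are expressed by $kw$. This may destroy perfection, as Section 5.1 shows. The weight functions that stay perfect have a simpler structure.

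Call a station $b$ *positive* if some $\Delta(a,b,c)$ is positive, and *negative* if some $\Delta(a,b,c)$ is negative. The cut between $b$ and $b+1$ is *additive* if there are functions $g,g'$ with $w(a,d)=g(a)+g'(d)$ for all $a\le b<d$. The additive cuts partition $J$ into intervals, called *blocks*.

**Theorem 3.8.** *The following are equivalent.*

1. *$kw$ is perfect for every integer $k\ge1$.*
2. *$2w$ is perfect.*
3. *For all $a<b<c<d$, either $w(a,c)+w(b,d)=w(a,d)+w(b,c)$, or the four defects of $\{a,b,c,d\}$ are all nonnegative, or they are all nonpositive.*
4. *In each block, either no station is positive or no station is negative.*

*Proof.* For $k\ge2$, conditions (A) and (B) for $kw$ read as follows.

(A′) No station is both positive and negative.

(B′) $\kappa(a,b,c,d)=0$ whenever one of $b,c$ is positive and the other is negative.

They imply (A) and (B) for $w$. By Theorem 3.7, statements 1 and 2 are both equivalent to the conjunction of (A′) and (B′).

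This conjunction implies 3. Indeed, by (A′), two defects of $\{a,b,c,d\}$ with opposite signs have different middle stations. These are $b$ and $c$, so (B′) applies. Statement 4 implies (A′) and (B′), because $\kappa(a,b,c,d)=0$ when an additive cut separates $b$ from $c$. It remains to derive 4 from 3.

We first prove (A′). Suppose that $\Delta(a,b,c)<0<\Delta(a',b,c')$. By (1) and statement 3, two defects with middle $b$ and one further station in common have a nonnegative product. Hence $a\ne a'$, $c\ne c'$, and $\Delta(a,b,c')=\Delta(a',b,c)=0$.

Assume $c<c'$; the other case is the same with all signs reversed. By (1), $\kappa(a,b,c,c')>0$. The defects of $\{a,b,c,c'\}$ are then nonpositive, so

$$\Delta(b,c,c')=\Delta(a,c,c')-\kappa(a,b,c,c')<0.$$

But also $\kappa(a',b,c,c')>0$, so the defects of $\{a',b,c,c'\}$ are nonnegative. This contradiction proves (A′).

Now suppose that the cut between $b$ and $b+1$ is not additive. Then $\kappa(a,b,b+1,d)\ne0$ for some $a<b$ and $d>b+1$. Otherwise we would have $w(a,d)=w(a,b+1)+w(b,d)-w(b,b+1)$ for all $a\le b<d$. By (1), each of $b$ and $b+1$ is the middle of a nonzero defect of this quadruple. By statement 3, these two defects have the same sign. Together with (A′), this shows that the sign is constant along each block. ∎

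## 4 A compact linear formulation

Condition (A) is enough for optimization, even when clique inequalities do not describe the polytope.

Let $H$ be an ordered graph on $n$ vertices, each of which is transitive or cotransitive. Let $C$ be the set of cotransitive vertices and $D$ the set of the others. For $z,z'\in D$, write $z\prec z'$ if $z<z'$ and $zz'$ is an edge. This is a strict partial order, and its antichains are the stable subsets of $D$.

Add an isolated first vertex $\sigma$ and an isolated last vertex $\tau$. Build an acyclic network on $C\cup\{\sigma,\tau\}$, with an arc $e=(r,r')$ whenever $r<r'$ and $rr'$ is not an edge. For such an arc, let

$$D_e=\{z\in D:\ r<z<r',\ z\text{ is adjacent to neither $r$ nor $r'$}\}.$$

**Lemma 4.1.** *The stable sets of $H$ are exactly the sets formed by the inner nodes of a $\sigma$–$\tau$ path of the network, together with an antichain of $D_e$ for each arc $e$ of this path.*

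*Proof.* A stable set $S$ has this form, with the path through $S\cap C$.

Conversely, let $u<z$ belong to a set of this form. We show that $uz$ is not an edge, by induction on the number of path nodes strictly between $u$ and $z$. If there is none, both vertices lie in $\{r,r'\}\cup D_e$ for one arc $e=(r,r')$ of the path, and the claim holds by construction. Otherwise, let $r$ be a path node between them. By induction, $ur$ and $rz$ are non-edges. Since $r$ is cotransitive, so is $uz$. ∎

Consider the following system. It combines the path formulation of a dynamic program [10] with the usual potentials for antichains [14].

$$f\ \text{ is a nonnegative $\sigma$–$\tau$ flow of value }1, \tag{3}$$
$$0\le y^e_z\le\pi^e_z\le f_e\qquad\text{for every arc $e$ and }z\in D_e, \tag{4}$$
$$\pi^e_z+y^e_{z'}\le\pi^e_{z'}\qquad\text{for every arc $e$ and }z\prec z'\text{ in }D_e, \tag{5}$$
$$U_r=\sum_{e\text{ entering }r}f_e\quad(r\in C),\qquad U_z=\sum_{e:\,z\in D_e}y^e_z\quad(z\in D). \tag{6}$$

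**Theorem 4.2.** *Let $w$ satisfy (A), as every perfect weight function does, and let $n=N(M+1)$.*

1. *For $H=\Gamma_N(w)$, the system (3)–(6) has $O(n^4)$ variables and constraints, and its projection on $U$ is $P_N(w)$.*
2. *A maximum weight time-consistent matching can be found by $O(n^2)$ antichain computations and one longest path computation. So can a most violated clique inequality for a vector $U\ge0$.*

*Proof.* By Lemma 3.2, the construction applies to $\Gamma_N(w)$. There are $O(n^2)$ arcs, each with $O(n^2)$ constraints.

For a given $y^e\ge0$, the constraints (4)–(5) have a solution $\pi^e$ if and only if every chain of $D_e$ has $y^e$-weight at most $f_e$. One direction follows by summing along a chain. For the other, let $\pi^e_z$ be the largest weight of a chain ending at $z$. Thus (4)–(5) say that $y^e$ is $f_e$ times a point of the antichain polytope of $D_e$.

By Lemma 4.1, every stable set therefore gives a solution. Conversely, take a solution and decompose $f$ into a probability distribution on paths. Draw a path. For each of its arcs $e$, draw an antichain of $D_e$ whose expected characteristic vector is $y^e/f_e$. The resulting set is stable by Lemma 4.1, and its expected characteristic vector is $U$. This proves statement 1.

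For statement 2, give $\tau$ weight zero. Let the length of an arc $e$ be the weight of its head plus the maximum weight of an antichain of $D_e$. By Lemma 4.1, a longest path gives an optimal stable set. In the complement of $\Gamma_N(w)$, every vertex is again transitive or cotransitive. The same algorithm applied there finds a maximum weight clique. ∎

## 5 Examples and limits

### 5.1 Five stations are needed

Let $F$ be a graph on the ordered set $J$. Put $\varepsilon(a,b)=1$ if $ab$ is an edge of $F$, and $\varepsilon(a,b)=0$ otherwise. Define

$$w_F(a,b)=b-a+\varepsilon(a,b).$$

The diagonal vertices $(j,j)$ induce a copy of $F$ in $\Gamma(w_F)$. The defects and cross differences of $w_F$ are those of $\varepsilon$. So $-1\le\Delta\le2$ and $|\kappa|\le2$, with $|\kappa|=2$ exactly on the twisted quadruples of $F$.

*Perfection may depend on the time unit.* Let $F$ be the cycle $0,1,3,4$ together with the isolated vertex 2. Stations 1 and 3 are subadditive only, and station 2 is superadditive only. The four cross differences that occur in (B) equal $\pm1$, so $w_F$ is perfect. However $\kappa(0,1,2,3)=1$, $\Delta(0,1,3)=2$ and $\Delta(1,2,3)=-1$. By Theorem 3.8, $2w_F$ is not perfect.

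*Perfect weights go beyond the two classical cases.* Let $F$ consist of a 6-cycle, ordered with one side of its bipartition first, followed by a disjoint copy of the complement of this ordered graph. The first six stations are superadditive, the last six are subadditive, and the cut between them is additive. So $w_F$ is perfect. Since $\Gamma(w_F)$ contains a 6-hole and a 6-antihole, it is neither a cocomparability graph nor a comparability graph.

**Lemma 5.1.** *If $F$ has no unbalanced quadruple, then every restriction of $w_F$ to at most four stations is perfect, and $\Gamma(w_F)$ has no 5-hole.*

*Proof.* With fewer than four stations, (A) and (B) always hold. Restrict $w_F$ to $a<b<c<d$. By (1), the two defects with middle $b$ differ by at most 2, and so do the two with middle $c$. Hence (A) holds. If (B) failed, the four diagonal vertices would form a twisted quadruple. It would be unbalanced by Lemma 3.3, a contradiction.

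Now let $Z$ be a 5-hole of $\Gamma(w_F)$, and let $u_1<u_2$ be its first two vertices. They are the inner vertices or the ends of a four-vertex path of $Z$, which is an unbalanced quadruple $u_1<u_2<u_3<u_4$. If $j(u_2)=j(u_3)$, then $Z$ uses at most four stations. Otherwise, Lemma 3.5 gives a 5-hole on at most four stations. Both cases contradict the first assertion. ∎

Take $M=4$, and let $F$ have the edges $02$, $24$ and $13$. Lemma 5.1 applies, but $\Delta(0,2,4)=2$ and $\Delta(1,2,3)=-1$. So (A) fails, and the proof of Lemma 3.6 produces a 7-hole. For the complement of $F$, it produces a 7-antihole. In Theorem 3.7, five stations therefore cannot be replaced by four, and it is not enough to exclude 5-holes. The gap between four and five stations is also computational.

**Theorem 5.2.** *Maximizing a $\{0,1\}$ objective over $P_N(w)$ is NP-hard, even if $N=M+1$, all defects lie in $\{-1,0,1,2\}$, every restriction to at most four stations is perfect, and $\Gamma(w)$ has no 5-hole.*

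*Proof.* We subdivide a graph and then order it, following a scheme also used in [5]. Given a graph $G$, obtain $F$ by replacing each edge with a path of seven edges. Subdividing an edge twice raises the stability number by one [12], so $\alpha(F)=\alpha(G)+3|E(G)|$.

Give the successive vertices of each such path the levels

$$0,\ 1,\ 0,\ 2,\ 4,\ 3,\ 4,\ 0.$$

All vertices of $G$ thus have level 0. Order $F$ by level, breaking ties arbitrarily. Every vertex whose level is not 2 precedes all its neighbors or follows all of them.

Consider a path on four vertices. If neither inner vertex has level 2, then one inner vertex precedes an end and the other follows an end. The path is then not unbalanced. The remaining paths have levels $(1,0,2,4)$ or $(0,2,4,3)$, and they are not unbalanced either.

So Lemma 5.1 applies to $w_F$. With objective 1 on the diagonal and 0 elsewhere, the optimum over $P_{M+1}(w_F)$ is $\alpha(F)$. ∎

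### 5.2 The refueling delays

We return to the data of the SMEPC [4]. A period has length $p$, and a refueling lasts one period. The trip from $j$ to $j+1$ takes time $t_j$. The trip from $j$ to the plant takes $d_j$, and the trip from the plant to $j$ takes $d_j^*$. Refueling "at $j$" means making the detour between $j$ and $j+1$. By the triangle inequality, the least number of periods that travel imposes between refuelings at $j<j'$ is

$$w^*(j,j')=1+\left\lceil\frac{d^*_{j+1}+\sum_{k=j+1}^{j'-1}t_k+d_{j'}}{p}\right\rceil .$$

Since $t_b\le d_b+d^*_{b+1}$, every defect of $w^*$ is at least 1. All stations are subadditive, so $w^*$ is perfect. The set $D$ of Section 4 is empty, and (3)–(6) reduces to a single flow.

Thus (SA) points in the opposite direction from the actual delays. To use it, one replaces $w^*$ by a smaller weight function, and the loss can be large.

**Proposition 5.3.** *Let $p=1$, $t_j=1$ and $d_j=d_j^*=\theta$ for all $j$, where $\theta\geq 1$ is an integer, and let $N\ge M+2\theta$. There is a point that lies in $Q_N(w')$ for every weight function $w'\le w^*$ whose stations are all superadditive, and at which the left-hand side of a clique inequality of $P_N(w^*)$ equals*

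$$\frac{2\theta(M+1)}{4\theta+M}.$$

*This value tends to $(M+1)/2$ as $\theta\to\infty$.*

*Proof.* Here $w^*(j,j')=2\theta+j'-j$. So

$$Z=\{(j+r,\,j):\ j\in J,\ 0\le r<2\theta\}$$

is a clique of $\Gamma_N(w^*)$ with $2\theta(M+1)$ vertices. Let $U$ equal $1/(4\theta+M)$ on $Z$ and 0 elsewhere. It is enough to show that a clique $K\subseteq Z$ of $\Gamma_N(w')$ has at most $4\theta+M$ vertices.

Let $j_1<\dots<j_k$ be the stations of $K$. The case $k=1$ is clear. Otherwise, let $\alpha_l$ and $\beta_l$ be the first and last periods of $K$ at station $j_l$. The conflicts give $\beta_{l+1}-\alpha_l\le w'(j_l,j_{l+1})-1$. Since $w'-1$ satisfies (SA),

$$\sum_{l<k}(\beta_{l+1}-\alpha_l)\le w'(j_1,j_k)-1\le2\theta-1+j_k-j_1.$$

Moreover $\beta_1-\alpha_k\le2\theta-1+j_1-j_k$, because $K\subseteq Z$. Adding these two inequalities gives

$$|K|\le k+\sum_{l=1}^k(\beta_l-\alpha_l)\le k+4\theta-2\le4\theta+M. \qquad ∎$$

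The proposition covers simultaneously the antagonistic constraints of [4], for which $w'=1$, and the time-consistent constraints of all (SA) weights below $w^*$. It concerns the matching polytope only. It does not show that cuts from $w^*$ improve the bound of the full mixed integer program, and we report no numerical experiment.

## 6 Conclusion

Clique inequalities describe the time-consistent matching polytope for every horizon exactly when (A) and (B) hold. This can be checked on five stations at a time, or on four if the description must survive every subdivision of the period. Condition (A) alone gives a polynomial algorithm and a compact formulation.

When (A) or (B) fails, Theorem 3.7 does not decide what happens for horizons shorter than $2W+3$. It also remains to describe the facets in the original variables when only (A) holds, and to test the flow formulation for $w^*$ inside the full SMEPC model.
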